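# Estimation of Lipschitz Constants in High Dimension and the Distance to Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** How closely can the Lipschitz constant of a black box function of many variables be estimated from a few function values? We require the estimate to satisfy the Lipschitz inequality up to a resolution $\delta$ and outside a set of measure $\epsilon$, and we compare it with the true constant. The answer is governed by the Banach–Mazur distance $\Delta$ from the norm in use to a Euclidean norm. For every norm and every log-concave measure, we give a method which, with high probability, is valid in this sense and overestimates by a factor of at most $(1+\eta)\Delta$. Its number of evaluations depends only on the tolerances and on the logarithm of a concentration scale of the measure. Conversely, for every norm there is a Gaussian measure for which any adaptive method using $N$ evaluations must allow a factor of order $\Delta/(N^4\ln(N+1))$, provided that $\epsilon$ is below an absolute constant and $\delta\le1/\Delta$. A corresponding bound holds for the $p$-norms on a cube.

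**Key words:** Global optimisation, Lipschitz constant, black box function, Banach–Mazur distance, log-concave measure, query complexity

## 1. Introduction

A Lipschitz constant converts function values at some points into bounds at others. It is used in this way in global optimisation and in judging the robustness of neural networks. When the function $g$ is a black box, the constant must itself be inferred from function values, and one needs to know how good that inference can be.

For functions of one variable, Strongin [22] inflated the largest observed slope by a fixed factor. Hansen *et al.* [13] showed that no such factor is safe. Wood and Zhang [24] fitted a Reverse Weibull distribution to the maxima of samples of random slopes, and established the limit law which justifies the fit for a class of smooth functions. They asked what happens with several variables and how the sample sizes should be chosen. Weng *et al.* [23] applied the same fit to sampled gradient norms of neural networks, for both Euclidean and maximum norm perturbations. On the negative side, Huang *et al.* [14] proved that estimating the constant itself requires a number of evaluations exponential in the dimension, even for smooth functions.

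The last result arises because a steep part of the graph can hide in a tiny region. We therefore ask for a number which serves as a Lipschitz constant outside a set of small measure and above a small resolution, and which is not much larger than the true constant. Relaxations of this kind are standard in property testing. Jha and Raskhodnikova [16] and Chakrabarty and Seshadhri [8] test the Lipschitz property on grids with the 1-norm, where the cost is at least linear in the dimension $d$. Kothari *et al.* [17] and Neeman [21] test surface area at a cost independent of $d$.

Our result can be described informally as follows. A Euclidean Lipschitz constant can be estimated to any relative accuracy at a cost which does not involve $d$. If another norm is within a factor $\Delta$ of a Euclidean one, we may estimate the Euclidean constant and convert it, losing the factor $\Delta$. The main point of the paper is that, in the worst case over log-concave measures, *this crude conversion is essentially optimal for every norm*. With $\Delta^{o(1)}$ evaluations no method can improve on it by more than a factor $\Delta^{o(1)}$. We know of no earlier result which determines the attainable accuracy for a general norm, or which gives a lower bound polynomial in $d$ for this relaxed problem in the maximum norm.

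Section 2 presents the method. Section 3 states the results and gives examples. The guarantee is proved in Section 4 and the lower bound in Section 5. Section 6 lists some open questions.

## 2. The Method

Let $\mu$ be a probability measure on $\mathbf R^d$ with a log-concave density, and let $\Omega$ be its support. Uniform measures on convex bodies and Gaussian measures are examples. Given a norm $\|\cdot\|$ and a Borel function $g:\Omega\to\mathbf R$, let $M(g)\in[0,\infty]$ be the least Lipschitz constant of $g$.

We call $\lambda\ge0$ an *$(\epsilon,\delta)$-Lipschitz constant* of $g$ if there is a Borel set $A\subset\Omega$ with $\mu(A)\ge1-\epsilon$ such that
$$|g(x)-g(x')|\le\lambda(\|x-x'\|+\delta)\qquad\text{for all }x,x'\in A. \tag{1}$$
The inequality concerns all pairs in $A$, not only typical pairs. If two random points, dependent in any way, each have density at most $B$ relative to $\mu$, then it fails for them with probability at most $2B\epsilon$.

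Choose a Euclidean norm $|\cdot|$ such that
$$\|x\|\le|x|\le\Delta\|x\| \tag{2}$$
with $\Delta$ as small as possible. This $\Delta$ is the *Banach–Mazur distance* to Euclidean space. We use coordinates in which $|\cdot|$ is the standard norm. Let $D$ be such that
$$\mu\{|f-c|>tD\}\le2e^{-t}\qquad(t>0) \tag{3}$$
whenever $f$ is 1-Lipschitz for $|\cdot|$ and has median $c$. Such a $D$ exists because log-concave densities have exponential tails. We may take $D=1$ for the standard Gaussian measure and for the unit cube, and $D=\operatorname{diam}\Omega$ for a convex body.

A simple example shows why the slopes of single pairs are unsuitable. Let $\mu$ be standard Gaussian and $g(x)=Mx_1$. A random pair has a uniformly distributed direction, so its slope exceeds $M/2$ with probability at most $2e^{-d/8}$. On the other hand, if $X$ is Gaussian with covariance $r^2I$, then $g(X)$ has standard deviation $Mr$ in every dimension. We therefore read slopes from the spread of the function values.

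For $y\in\mathbf R^d$ and $r>0$, let $\nu_{y,r}$ be the probability measure proportional to $e^{-|x-y|^2/2r^2}\mu(dx)$. If $X$ has law $\mu$, $Z$ is an independent standard Gaussian vector and $Y=X+rZ$, then $\nu_{Y,r}$ is the conditional law of $X$ given $Y$. On a box it is a product of truncated normal distributions, and sampling from it never requires values of $g$.

With $\Phi$ the standard normal distribution function, put
$$q_{y,r}(u)=\inf\{c:\nu_{y,r}(g\le c)\ge\Phi(u)\},\qquad S(y,r)=\frac{q_{y,r}(1)-q_{y,r}(-1)}{2r}.$$
We call $S$ the *central slope*. In the example it equals $M/\sqrt{1+r^2}$. One radius is not enough: the staircase $\rho\lfloor x_1/\rho\rfloor$ has zero gradient almost everywhere, and its slope appears reliably only when $r$ is at least comparable with $\rho$.

Fix $\epsilon,\eta,\alpha\in(0,1/2]$ and $0<\delta\le D$. For an integer $\ell\ge2$, set
$$\theta=\eta/13,\qquad k=\lceil\ell/\theta\rceil,\qquad J=\lceil\log_2(4\ell D/\delta)\rceil,\qquad m=\lceil12\ln(2/\alpha)/\epsilon\rceil,$$
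$$r_j=2^j\delta/k\quad(0\le j<J),\qquad \tau_t=\min\{t\theta,1/2\},\qquad n_t=\lceil200\ell/\tau_t^2\rceil\quad(1\le t\le k).$$
The method makes $N=m(2+J\sum_tn_t)$ evaluations. We take $\ell$ to be the least integer for which $8N\le\alpha e^\ell$.

**Step 1: Sample the blocks.** *Independently for each $j$ and $t$, draw $Y=X+r_jZ$ as above, and evaluate $g$ at $n_t$ independent points drawn from $\nu_{Y,r_j}$. Define $\hat q$ like $q$, using the empirical distribution of these values. Compute*
$$\hat S=\frac{\hat q(1+\tau_t)-\hat q(-1-\tau_t)}{2r_j(1+2\tau_t)},\qquad \hat R=\frac{\text{largest value}-\text{smallest value}}{2\ell r_j}.$$
*Also draw independent points $X,X'$ from $\mu$, and compute $\hat R_\infty=|g(X)-g(X')|/(2\ell D)$.*

**Step 2: Take the maximum.** *Let $\hat\lambda$ be the largest of all the numbers computed in Step 1.*

Steps 1 and 2 make up a *sweep*. We carry out $m$ independent sweeps, obtaining $\hat\lambda_1,\dots,\hat\lambda_m$.

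**Output:** $\hat M=(1+\eta)\Delta\max_i\hat\lambda_i$.

The repeated maxima follow the pattern of [24], but no distribution is fitted. The use of quantiles under Gaussian noise comes from randomised smoothing [9, 10]. Combining a few accurate blocks with many rough ones is the familiar work investment device of property testing.

## 3. Results and Examples

Below, $c$ and $C$ denote positive absolute constants.

THEOREM 1. *Let $L=\ln(eD/\delta)$. For every norm, every log-concave $\mu$ and every Borel function $g$, the method makes*
$$N\le\frac{CL}{\epsilon\eta^2}\,\ln^4\frac{L}{\epsilon\eta\alpha}$$
*evaluations, all chosen in advance. With probability at least $1-\alpha$, the output $\hat M$ is an $(\epsilon,\delta)$-Lipschitz constant of $g$ and satisfies $\hat M\le(1+\eta)\Delta M(g)$.*

No smoothness, bound on the range or condition on the slope distribution is needed. For the Euclidean norm on the unit cube, both the accuracy $1+\eta$ and the sample sizes are independent of $d$.

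For the converse we allow any randomised procedure, which may choose its points adaptively and receives exact values. We say that it has *factor* $\kappa\ge1$ if, for every Lipschitz function $g$, with probability at least $2/3$ its output is an $(\epsilon,\delta)$-Lipschitz constant of $g$ and is at most $\kappa M(g)$.

THEOREM 2. *Let $\epsilon\le10^{-7}$, and consider either of the following settings.*

*(a) The norm is arbitrary, $\mu$ is the standard Gaussian measure of the Euclidean norm in (2), and $\delta\le1/\Delta$.*

*(b) The norm is $\|\cdot\|_p$ with $1\le p\le\infty$, so that $\Delta=d^{|1/2-1/p|}$, the measure $\mu$ is uniform on $[0,1]^d$, and $\delta\le1/(4\Delta)$.*

*If a procedure makes at most $N\ge1$ evaluations and has factor $\kappa$, then*
$$\kappa\ge\frac{c\,\Delta}{N^4\ln(N+1)}.$$

In both settings we may take $D\le\Delta$ in (3), so the two theorems combine as follows.

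COROLLARY 3. *In either setting take $\epsilon=10^{-7}$ and $\delta=1/(4\Delta)$, and let $\Delta\to\infty$. The factor $2\Delta$ is attained with $O(\ln^2\Delta)$ evaluations. Every procedure making $\Delta^{o(1)}$ evaluations has factor at least $\Delta^{1-o(1)}$, and a bounded factor requires at least $\Delta^{1/4-o(1)}$ evaluations.*

Thus $p=2$ is the only $p$-norm on the cube for which a bounded factor is possible at a cost polylogarithmic in $d$ and $1/\delta$.

The maximum norm is an instructive example. If $g(x)=\langle a,x\rangle$, then $M(g)=\|a\|_1$. For a vector $w$ of independent Cauchy variables, $\langle a,w\rangle$ is Cauchy with scale $\|a\|_1$. Hence $O(\eta^{-2})$ difference quotients determine $M(g)$ within a factor $1+\eta$ in any dimension, as in Indyk [15]. For nonlinear functions, however, polylogarithmically many evaluations cannot achieve a factor better than $d^{1/2-o(1)}$. The obstruction is therefore different from the one for sketching norms, which Andoni *et al.* [3] describe in terms of embeddings.

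## 4. The Guarantee

If $\lambda$ is an $(\epsilon,\delta)$-Lipschitz constant for $|\cdot|$, then $\Delta\lambda$ is one for $\|\cdot\|$. Also, the Euclidean Lipschitz constant of $g$ is at most $M(g)$. It is therefore enough to prove Theorem 1 when $\|\cdot\|=|\cdot|$ and $\Delta=1$, which we assume in this section.

We need two lemmas. The first rests on the isoperimetric inequality of Bakry and Ledoux [4], in the form given by Bobkov [6]. If $E^s$ is the closed $s$-neighbourhood of a Borel set $E$, it states that
$$\nu_{y,r}(E^s)\ge\Phi\big(\Phi^{-1}(\nu_{y,r}(E))+s/r\big). \tag{4}$$
Part (b) of the lemma also follows from Gopi *et al.* [11, Theorem 4.1]. We omit the subscript $r$ when it is fixed.

LEMMA 4. *(a) If $g$ is $M$-Lipschitz, then $u\mapsto q_y(u)$ is $Mr$-Lipschitz.*

*(b) If $g$ is any Borel function and $|y-y'|\le2r$, then $q_{y'}(-1)\le q_y(1)$.*

*Proof.* (a) The set $E=\{g\le q_y(u)\}$ has $\nu_y$-measure at least $\Phi(u)$, and $g\le q_y(u)+Mrs$ on $E^{rs}\cap\Omega$. Hence (4) gives $q_y(u+s)\le q_y(u)+Mrs$.

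(b) Let $0<\mu(E)<1$, let $e$ be a unit vector and put $P(s)=\nu_{y+se}(E)$. Then
$$P'(s)=r^{-2}\operatorname{Cov}(1_E(X),\langle e,X\rangle),$$
where $X$ has law $\nu_{y+se}$. By (a), $\langle e,X\rangle$ has the law of $T(\zeta)$, with $\zeta$ standard normal and $T$ non-decreasing and $r$-Lipschitz. Among events of probability $P(s)$, the covariance is largest for the upper tail $\{\zeta>a\}$, where $\Phi(-a)=P(s)$. Since $r\zeta-T(\zeta)$ is non-decreasing in $\zeta$,
$$\operatorname{Cov}(1_{\zeta>a},T(\zeta))\le r\operatorname{Cov}(1_{\zeta>a},\zeta)=r\Phi'(a).$$
It follows that $\Phi^{-1}(\nu_y(E))$ is a $(1/r)$-Lipschitz function of $y$. Taking $E=\{g\le q_y(1)\}$ gives $\nu_{y'}(E)\ge\Phi(-1)$, which is also clear if $\mu(E)=1$. ∎

The second lemma produces many violating pairs whose connecting segments do not crowd together. It is a continuous form of the maximum weight matching used in [8], and thus a partial transport problem in the sense of [7].

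We use the following form of McCann's displacement convexity [20]; see [2, Sections 6.2 and 9.3]. Write $x_t=(1-t)x+tx'$, and let $p>1$. Two compactly supported probability measures, each bounded by a multiple of $\mu$, have a unique coupling which minimises the mean of $|x-x'|^p$. Under this coupling, the relative entropy of the law of $x_t$ with respect to $\mu$ is convex in $t$.

LEMMA 5. *Suppose that $\Lambda\ge0$ is not an $(\epsilon,\delta)$-Lipschitz constant of $g$. Then there is a measure $\pi$ of mass greater than $\epsilon/3$, concentrated on pairs with*
$$g(x')-g(x)>\Lambda(|x-x'|+\delta), \tag{5}$$
*whose image under $(x,x')\mapsto x_t$ is at most $\mu$ for each $t\in[0,1]$.*

*Proof.* By Lusin's theorem, $g$ is continuous on a compact set $F\subset\Omega$ with $\mu(F)\ge1-\epsilon/3$. The measures on $F\times F$ with both marginals at most $\mu$ form a weakly compact set. For $p>1$, let $\pi_p$ maximise
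$$\int\big[g(x')-g(x)-\Lambda(|x-x'|^p+\delta)\big]\,d\pi$$
over this set. We may assume that $\pi_p$ is the optimal coupling of its own marginals for the cost $|x-x'|^p$.

Fix $t$ and a Borel set $E$, and suppose that $a=\pi_p\{x_t\in E\}>0$. The restriction of $\pi_p$ to $\{x_t\in E\}$, divided by $a$, is again an optimal coupling. Its marginals are at most $\mu/a$, so their relative entropies are at most $\ln(1/a)$. Under it the law of $x_t$ is concentrated on $E$, so has relative entropy at least $\ln(1/\mu(E))$. Convexity gives $a\le\mu(E)$.

Let $\pi$ be a weak limit of the $\pi_p$ along a sequence $p\downarrow1$. It inherits these bounds. The integrands converge uniformly, so $\pi$ is a maximiser for $p=1$. It remains one after the pairs which fail (5) are discarded.

Write the marginals of $\pi$ as $f_0\mu$ and $f_1\mu$. Let $\rho=(1-\max\{f_0,f_1\})\mu|_F$, and let $A$ be the support of $\rho$. Suppose that some $x,x'\in A$ satisfy (5). Then (5) holds throughout $V\times V'$, for some neighbourhoods $V,V'$ of these points in $F$. Adding $\rho|_V\otimes\rho|_{V'}$ to $\pi$ keeps it admissible and increases the integral, which is impossible.

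Thus (1) holds on $A$ with constant $\Lambda$. By hypothesis,
$$1-\epsilon>\mu(A)\ge\rho(F)\ge1-\epsilon/3-2\pi(F\times F).\qquad∎$$

We next record the accuracy of a block. The empirical distribution function of $n$ independent values deviates somewhere by more than $z$ from the true one with probability at most $2e^{-2nz^2}$ [19]. Call a block *accurate* if the deviation is at most $\tau/20$, where $\tau=\tau_t$. Given $Y$, this has probability at least $1-2e^{-\ell}\ge1/2$.

Since $\Phi'>1/20$ on $[-2,2]$, an accurate block satisfies $q_Y(u-\tau)\le\hat q(u)\le q_Y(u+\tau)$ for $|u|\le3/2$. Consequently
$$\frac{S(Y,r)}{1+2\tau}\le\hat S\le\frac{q_Y(1+2\tau)-q_Y(-1-2\tau)}{2r(1+2\tau)}. \tag{6}$$

PROPOSITION 6. *If $\lambda\ge0$ and $(1+\eta)\lambda$ is not an $(\epsilon,\delta)$-Lipschitz constant of $g$, then a single sweep satisfies $\mathbf P(\hat\lambda\le\lambda)\le e^{-\epsilon/12}$.*

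*Proof.* Define
$$W_j(y)=\#\{t\in\{1,\dots,k\}:S(y,r_j)>\lambda(1+2t\theta)\}.$$
Call $(x,y)$ *$j$-bad* unless
$$q_{y,r_j}(1)-2\ell\lambda r_j\le g(x)\le q_{y,r_j}(-1)+2\ell\lambda r_j.$$
With $Y=X+r_jZ$, put $w_j=\mathbf EW_j(Y)$ and $b_j=\mathbf P((X,Y)\text{ is }j\text{-bad})$. Let $b_\infty$ be the measure of the set where $g$ differs from a fixed median by more than $2\ell D\lambda$. We first show that
$$\sum_{j<J}(w_j+2b_j)+2b_\infty>\epsilon/3. \tag{7}$$

Take $\pi$ from Lemma 5 with $\Lambda=(1+\eta)\lambda$, and write $R=|x-x'|$. If $R+\delta\ge2^J\delta$, then (5) gives $g(x')-g(x)>4\ell D\lambda$. Such pairs have mass at most $2b_\infty$.

Now fix a pair satisfying (5) with $2^j\delta\le R+\delta<2^{j+1}\delta$, where $j<J$. Let $r=r_j$, so that $kr\le R+\delta<2kr$. Put $y=x+rZ$ and $y'=x'+rZ$, with the same $Z$. Take an independent $U$ uniform on $(0,2r)$, and let $z_1,\dots,z_n$ be the points of the segment $[y,y']$ at distances $U,U+2r,\dots$ from $y$. There may be none, and in any case $2rn\le R+2r$.

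Applying Lemma 4(b) to consecutive members of $y,z_1,\dots,z_n,y'$ and summing, we obtain
$$q_{y'}(-1)-q_y(1)\le2r\sum_iS(z_i,r).$$
Suppose that neither $(x,y)$ nor $(x',y')$ is $j$-bad and that $\sum_iW_j(z_i)<k$. Then $S(z_i,r)\le\lambda(1+2\theta+2\theta W_j(z_i))$ for each $i$. Using $\ell\le\theta k$, we find
$$\begin{aligned}
g(x')-g(x)&\le\lambda\big[4\ell r+(1+2\theta)(R+2r)+4\theta kr\big]\\
&\le\lambda\big[(1+2\theta)R+11\theta kr\big]\\
&\le(1+13\theta)\lambda(R+\delta),
\end{aligned}$$
contrary to (5). So at least one of the three suppositions fails.

By Markov's inequality, averaging first over $U$, the third fails with probability at most
$$\frac{R}{2kr}\int_0^1\mathbf EW_j(x_t+rZ)\,dt\le\int_0^1\mathbf EW_j(x_t+rZ)\,dt.$$
The three failure probabilities sum to at least 1. Integrate this inequality with respect to $\pi$ over the pairs in the given range of $R$. Each $x_t$ has image measure at most $\mu$, so these pairs have mass at most $2b_j+w_j$. This proves (7).

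It remains to relate (7) to the sweep. By (6), block $(j,t)$ has $\hat S>\lambda$ with probability at least $\frac12\mathbf P(S(Y,r_j)>\lambda(1+2t\theta))$.

Its first point $X_1$ makes $(X_1,Y)$ $j$-bad with probability $b_j$. Given $Y$ and $X_1$, each of the events $g(X_2)\le q_Y(-1)$ and $g(X_2)\ge q_Y(1)$ has probability at least $\Phi(-1)>1/7$. Hence $\mathbf P(\hat R>\lambda)\ge b_j/7$. In the same way, $\mathbf P(\hat R_\infty>\lambda)\ge b_\infty/2$.

Average the two bounds for each block and use $k\ge7$. The probabilities of exceeding $\lambda$, summed over the independent blocks and the last pair, then total at least one quarter of the left side of (7). The result follows from $1-z\le e^{-z}$. ∎

*Proof of Theorem 1.* The numbers $\lambda$ to which Proposition 6 applies form an initial interval of $[0,\infty)$, possibly empty. For each of them,
$$\mathbf P(\max_i\hat\lambda_i\le\lambda)\le e^{-m\epsilon/12}\le\alpha/2.$$
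Taking the supremum over this interval shows that $\hat M$ fails to be an $(\epsilon,\delta)$-Lipschitz constant with probability at most $\alpha/2$.

Now let $M=M(g)<\infty$. By (6) and Lemma 4(a), every accurate block has $\hat S\le M$. Given $Y$, a value in a block has the law of $q_Y(\zeta)$, with $\zeta$ standard normal. It therefore lies within $\ell Mr$ of $q_Y(0)$ except with probability at most $2e^{-\ell}$. By (3), the same holds for the last pair, with $D$ in place of $r$ and a median of $g$ in place of $q_Y(0)$. Thus all the statistics are at most $M$, except with probability at most $4Ne^{-\ell}\le\alpha/2$.

Finally, $\sum_tn_t\le C(\ell/\theta^2+\ell k)$ and $J\le CL\ell$. So for every $\ell$ we have
$$N\le CL\epsilon^{-1}\eta^{-2}\ell^3\ln(2/\alpha).$$
The least admissible $\ell$ is therefore $O(\ln(L/(\epsilon\eta\alpha)))$, which gives the stated count. ∎

## 5. The Lower Bound

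We construct two random Lipschitz functions. The first is 1-Lipschitz and takes independent heights on the cells cut out by random hyperplanes. The second has an additional small but steep step. Between different cells the random heights mask the step, and within one cell the procedure is unlikely to cross it. Masking by random heights is used for monotonicity on a line by Belovs [5]. The task here is to make it work in every norm with the full factor $\Delta$.

In setting (b) we rescale the cube to $[-\sqrt3,\sqrt3]^d$, and divide the norm by $\Delta$ if $p<2$. The factor of a procedure is unchanged, (2) holds with the standard Euclidean norm, and the new resolution is at most $1/\Delta$.

Let $X$ have law $\mu$. In both settings, for $|w|=1$, the variable $\langle w,X\rangle$ has mean 0, variance 1 and fourth moment at most 3. Hölder's inequality then gives $\mathbf E|\langle w,X\rangle|\ge1/\sqrt3$. Being log-concave with variance 1, it has density at most 1 [18, Lemma 5.5]. Moreover, every Lipschitz function $f$ satisfies
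$$\mathbf E[f(X)\langle w,X\rangle]\le\tfrac32M(f)\|w\|. \tag{8}$$
Indeed, integration by parts turns the left side into $\mathbf E\langle w,\nabla f(X)\rangle$ in setting (a). In setting (b) it gives $\mathbf E\sum_i\frac12(3-X_i^2)w_i\partial_if(X)$, and the multipliers lie in $[0,3/2]$.

The geometry of the norm enters through an optimality condition for (2), which goes back to Ader [1]; see [12]. We include its short proof.

LEMMA 7. *There are random vectors $u$ and $v$, each taking finitely many values, such that*
$$|u|=|v|=1,\qquad|\langle u,x\rangle|\le\|x\|\ \text{ for all }x,\qquad\|v\|=1/\Delta,\qquad\mathbf Euu^{T}=\mathbf Evv^{T}.$$

*Proof.* Let $\mathcal U$ and $\mathcal V$ be the subsets of the Euclidean unit sphere on which $\|\cdot\|$ equals $1$ and $1/\Delta$ respectively. They are compact, and non-empty by the minimality of $\Delta$.

Suppose that the convex hulls of $\{uu^T:u\in\mathcal U\}$ and $\{vv^T:v\in\mathcal V\}$ are disjoint. All these matrices have trace 1, so there is a symmetric matrix $B$ with $\langle u,Bu\rangle>0$ on $\mathcal U$ and $\langle v,Bv\rangle<0$ on $\mathcal V$. By compactness, for small $t>0$,
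$$\|x\|^2<|x|^2+t\langle x,Bx\rangle<\Delta^2\|x\|^2\qquad\text{for all }x\ne0.$$
This contradicts the minimality of $\Delta$. A common point of the two convex hulls supplies the two distributions.

For $u\in\mathcal U$, choose a linear functional $f$ with $f(u)=1$ and $|f(x)|\le\|x\|\le|x|$. The case of equality in the Cauchy–Schwarz inequality gives $f=\langle u,\cdot\rangle$. ∎

In setting (b) the vectors are explicit. For $p\ge2$, take $u$ to be a uniformly chosen coordinate vector and $v$ a vector of independent signs divided by $\sqrt d$. For $p<2$, exchange the two.

*Proof of Theorem 2.* The symbols $k,\beta,\gamma,h$ now have the values
$$k=\lceil C_1N^3\ln(N+1)\rceil,\qquad\beta=(500N)^{-2},\qquad\gamma=10^{-8}/k,\qquad h=10^4\kappa/\Delta,$$
where $C_1$ is a large absolute constant. Let $\psi(t)=\max\{-1,\min\{1,t/\gamma\}\}$.

*The step.* Let $Q=\mathbf Euu^T=\mathbf Evv^T$, with pseudo-inverse $Q^+$. Define
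$$\Gamma(x)=\mathbf E_u\big[u\,\psi(\langle u,x\rangle)\big],\qquad T_v(x)=\langle v,Q^+\Gamma(x)\rangle.$$
If $w=\mathbf E_u[u\,\varphi(u)]$ for some function $\varphi$, then
$$\mathbf E_v\langle v,Q^+w\rangle^2=\mathbf E_u\langle u,Q^+w\rangle^2=\langle w,Q^+w\rangle=\mathbf E_u[\varphi(u)\langle u,Q^+w\rangle].$$
By the Cauchy–Schwarz inequality this number is at most $\mathbf E_u\varphi(u)^2$. Put
$$\rho(x,x')=\mathbf P_u\big(\psi(\langle u,x\rangle)\ne\psi(\langle u,x'\rangle)\big).$$
It follows that, for all $x$ and $x'$,
$$\mathbf E_vT_v(x)^2\le1,\qquad\mathbf E_v\big(T_v(x)-T_v(x')\big)^2\le4\rho(x,x'). \tag{9}$$
Since $\Gamma(x)$ lies in the range of $Q$, we also have
$$\mathbf E_v[T_v(x)\langle v,x\rangle]=\langle\Gamma(x),x\rangle\ge\mathbf E_u|\langle u,x\rangle|-\gamma. \tag{10}$$

Let $\xi$ be uniform on $[-100,100]$, with $v,\xi,X$ independent, and put $H(x)=\psi(T_v(x)-\xi)$. Then $100\,\mathbf E_\xi H(x)$ is within $\gamma$ of the truncation of $T_v(x)$ to $[-100,100]$. By (9) and the inequalities of Hölder and Chebyshev,
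$$\mathbf E\big[|T_v(X)|\,1_{|T_v(X)|>100}\,|\langle v,X\rangle|\big]\le3^{1/4}/10.$$
Together with (10), this gives
$$100\,\mathbf E[H(X)\langle v,X\rangle]\ge1/\sqrt3-3^{1/4}/10-2\gamma>0.4.$$
The inner expectation over $X$ is always at most 1. Hence, with probability at least $1/500$, the pair $(v,\xi)$ satisfies
$$\mathbf E_X[H(X)\langle v,X\rangle]\ge0.002. \tag{11}$$
From now on we condition $(v,\xi)$ on (11).

For fixed $x$ and $x'$, the values $H(x)$ and $H(x')$ can differ only if $\xi$ lies within $\gamma$ of the interval between $T_v(x)$ and $T_v(x')$. By (9), allowing a factor 500 for the conditioning,
$$\mathbf P\big(H(x)\ne H(x')\big)\le5\big(\sqrt{\rho(x,x')}+\gamma\big). \tag{12}$$

*The two functions.* Let $u_1,\dots,u_k$ be independent copies of $u$. Let $U_\sigma$, for $\sigma\in\{-1,1\}^k$, be independent and uniform on $[0,\gamma]$. These two families are independent of each other and of $(v,\xi)$. Put
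$$\chi(x)=\max\Big\{0,\min\Big\{1,\ \gamma^{-1}\min_i|\langle u_i,x\rangle|-1\Big\}\Big\}.$$
When $\chi(x)>0$, the *cell* of $x$ is $\sigma(x)=(\psi(\langle u_i,x\rangle))_{i\le k}\in\{-1,1\}^k$. Define
$$g_0(x)=U_{\sigma(x)}\chi(x),\qquad g_1(x)=\big(U_{\sigma(x)}+hH(x)\big)\chi(x),$$
both being zero where $\chi=0$.

By Lemma 7, $\chi$ is $(1/\gamma)$-Lipschitz for $\|\cdot\|$. A segment joining different cells contains a zero of $\chi$. Hence $M(g_0)\le1$. The function $g_1=g_0+hH\chi$ is also Lipschitz, since $H$ and $\chi$ are bounded and Lipschitz.

*The number $\kappa$ is never an $(\epsilon,\delta)$-Lipschitz constant of $g_1$.* Suppose that it is, with set $A$. The density bound gives $\mu\{\chi<1\}\le4k\gamma\le10^{-7}$. So $A'=A\cap\{\chi=1\}$ has measure at least $1-2\cdot10^{-7}$. On $A'$ we have $hH=g_1-g_0$, and therefore
$$|hH(x)-hH(x')|\le2\kappa\|x-x'\|+\kappa\delta\qquad(x,x'\in A').$$
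Let $f(x)$ be the truncation to $[-h,h]$ of $\inf_{a\in A'}\{hH(a)+2\kappa\|x-a\|\}$. Then $M(f)\le2\kappa$, and $|f-hH|$ is at most $\kappa\delta$ on $A'$ and at most $2h$ elsewhere. Now (8), (11) and $\|v\|=1/\Delta$ give
$$0.002h\le\frac{3\kappa}{\Delta}+\kappa\delta+2h\sqrt{2\cdot10^{-7}}\le\frac{4\kappa}{\Delta}+0.001h.$$
This contradicts the choice of $h$.

It follows that the procedure outputs a number at most $\kappa$ with probability at least $2/3$ on $g_0$, and with probability at most $1/3$ on $g_1$.

*The two functions are hard to distinguish.* We may assume that exactly $N$ queries are made, and we give the procedure extra information. On a query $x$ it is told the least index $i$ minimising $|\langle u_i,x\rangle|$, together with $u_i$. These determine $\chi(x)$. If $\chi(x)>0$, it is also told two further things:

- which query was the first to fall in the cell of $x$, which we call the *leader* of $x$;
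- the number $U_{\sigma(x)}$ in the case of $g_0$, or $U_{\sigma(x)}+hH(x)$ in the case of $g_1$.

This information determines the function value.

Consider the run on $g_0$. The heights revealed at leaders are independent uniform variables, independent of the $u_i$. We may thus draw $V_1,\dots,V_N$ in advance and reveal $V_t$ if query $t$ is a leader. Condition on these variables and on the procedure's own randomness.

Call the list of reported indices and leader numbers the *record*. There are at most $(k(N+1))^N$ records. A fixed record, together with the at most $N$ vectors $u_i$ which it names, determines a sequence of queries. The remaining $u_i$ are independent of that sequence. Two of its queries with $\rho(x,x')>\beta$ therefore lie in the same cell with probability at most $(1-\beta)^{k-N}$.

Summing over records and pairs, the probability that the actual run contains such a pair is at most
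$$(k(N+1))^NN^2e^{-\beta(k-N)}\le0.01,$$
provided that $C_1$ is large enough.

The run on $g_0$ is independent of $(v,\xi)$. By (12), the probability that one of its queries has a different value of $H$ from its leader is thus at most
$$0.01+5N(\sqrt\beta+\gamma)\le0.03. \tag{13}$$

Now couple the two runs, using the same $u_i$, $v$, $\xi$ and internal randomness. Suppose that they have agreed so far. If the next query $x$ is a leader, the two numbers reported are uniform on $[0,\gamma]$ and on its translate by $hH(x)$. They can be made equal except with probability at most $h/\gamma$. At any other query the answers agree, unless $x$ has a leader with a different value of $H$.

By (13), the runs differ with probability at most $0.03+Nh/\gamma$. This must be at least $1/3$, so $h\ge0.3\gamma/N$. Substituting the values of $h$, $\gamma$ and $k$ gives
$$\kappa\ge\frac{c\,\Delta}{N^4\ln(N+1)}.\qquad∎$$

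## 6. Summary and Future Directions

Once a small exceptional set and a positive resolution are allowed, Euclidean Lipschitz constants can be estimated to any relative accuracy with explicit sample sizes. For a general norm, and in the worst case over log-concave measures, the accuracy available from $\Delta^{o(1)}$ evaluations is the distance $\Delta$ to Euclidean space, up to a factor $\Delta^{o(1)}$. The guarantee does not bound $M(g)$ itself, so it does not certify a global optimum. We have made no attempt to reduce the numerical constants, and we report no computational experiments.

Three questions remain. First, what is the correct power of $N$ in Theorem 2? In particular, how many evaluations does a bounded factor require for the maximum norm on a cube? Our lower bound is $d^{1/8-o(1)}$, and we do not expect it to be sharp. Second, the Gaussian measure in Theorem 2(a) is adapted to the norm. Does the same bound hold for every log-concave measure when the resolution is fine enough? Third, the method takes $\mu$ as given. An optimisation algorithm could move $\mu$ towards promising regions as it runs, and it would be useful to know which guarantees survive.
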